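# Limits to Improving Projection Inference for Set-Identified SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained over projecting a Wald ellipsoid, whose radius is about $\sqrt d$, in stable Gaussian Structural Vector Autoregressions with $d$ reduced-form parameters. The sample size tends to infinity first, and $d$ is then taken large. For a frequentist, the gain can be negligible. We construct trivariate models, with very many linear inequality restrictions on one shock, in which the worst-case overshoot of any valid lower confidence bound for one impulse response is at least $\sqrt d-O(1)$ standard errors. That of projection is at most $\sqrt d+O(\sqrt{\log d})$. For a robust Bayesian, the situation is different. Under a Bernstein–von Mises condition, and for arbitrary restrictions, the radius $(\sqrt2-1)\sqrt d+O(\sqrt{\log 2H})$ gives simultaneous robust credibility for $H$ responses with high probability. The constant $\sqrt2-1$ is sharp. Finally, in an example with many shocks and ordinary sign restrictions at horizons zero and one, every valid procedure has worst-case overshoot of order at least $\sqrt{d/\log d}$.

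## 1. Introduction

In a set-identified Structural Vector Autoregression (SVAR), the reduced-form parameters determine only bounds for an impulse response. These bounds are the values of constrained optimization problems, and they can have kinks.

Gafarov, Meier and Montiel Olea (2025) [henceforth, GMM] handle the kinks by reporting every response compatible with a Wald ellipsoid for the reduced form. They prove that this *projection* region has both frequentist coverage and robust Bayesian credibility. They also show how a robust Bayesian can *calibrate* the radius of the ellipsoid.

The concern with projection is its width. With $d$ reduced-form parameters, it adds about $\sqrt d$ standard errors to an estimated bound, where the delta method would add one or two. It is natural to suspect that a better frequentist procedure could always remove most of the difference.

This paper shows that no such procedure exists. Our main result constructs Gaussian SVARs, with very many linear restrictions, in which the lower end point of projection is minimax among *all* valid procedures, up to a factor that tends to one with $d$. We then determine the worst case for calibration. Under a Bernstein–von Mises condition, and for a fixed number of responses, the calibrated radius is asymptotically at most a fraction $\sqrt2-1$ of the original one. Some models attain this fraction.

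Section 2 summarizes the results and earlier work. Section 3 contains the model and the frequentist theorem. Section 4 studies calibration, and Section 5 gives an example with ordinary sign restrictions. Section 6 concludes. Longer proofs are in the Appendix.

## 2. Overview and Related Literature

### 2.1. Overview

We measure a confidence set by its *overshoot*: the distance by which it extends below the identified set, multiplied by $\sqrt T$. All results concern stable Gaussian VARs and $T^{-1/2}$-neighborhoods of a fixed reduced form.

**Frequentist Optimality:** In the models of Theorem 3.1 the restrictions are strictly feasible and the lower bound is piecewise linear to first order. No piece has a standard error above $T^{-1/2}$. Still, every valid procedure overshoots by $\sqrt d-O(1)$ at some parameter value.

To see why, scatter points at random in the parameter space, just densely enough that a randomly chosen point plus estimation noise looks like a uniform draw plus noise. At that density, a typical parameter value is still about $\sqrt d$ away from every point. We choose restrictions that make the lower bound equal to a truncated distance to the points. A valid procedure cannot rule out that this distance is zero.

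**The Calibrated Radius:** The estimator is about $\sqrt d$ away from the truth, in standardized units. A posterior draw carries the noise twice and is about $\sqrt{2d}$ away. By Gaussian isoperimetry, moving the estimator outward by $(\sqrt2-1)\sqrt d$ typically brings it close to any fixed set that posterior draws visit with non-negligible probability. This gives Theorem 4.1, which needs no continuity of the bounds.

**Scope:** The lower bounds are worst-case statements. Where the bounds are smooth, projection can be improved substantially. The two sharp examples use $e^{O(d\log d)}$ specially designed restrictions. The example in Section 5 uses fewer than $d/3$ ordinary sign restrictions, and its conclusion is weaker by a factor of order $\sqrt{\log d}$.

### 2.2. Related Literature

a) Alternatives to baseline projection include the Bonferroni method of Granziera, Moon and Schorfheide (2018) and the delta method of Gafarov, Meier and Montiel Olea (2018). In moment-inequality models, Bugni, Canay and Shi (2017) and Kaido, Molinari and Stoye (2019) reduce the conservatism of projection. Our lower bounds apply to any such method whenever it is valid in our examples.

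Hirano and Porter (2012) show that kinks rule out regular and locally unbiased estimators. Voronin (2025) shows that degenerate linear programs rule out uniformly consistent estimation. Our examples are $\sqrt T$-estimable, and we quantify the cost of validity as a function of $d$.

b) Giacomini and Kitagawa (2021) develop robust Bayesian inference for SVARs. Kitagawa, Montiel Olea, Payne and Velez (2020) derive the posterior of a nondifferentiable function. The doubled noise, and the resulting disagreement between credibility and coverage, appear in their work. We know of no earlier bound on the calibrated radius that holds for arbitrary restrictions and improves on the baseline radius of GMM.

c) The closest precedent for Theorem 3.1 is in Gaussian functional estimation. Building on Nemirovski (2000), Koltchinskii and Zhilova (2021, Theorem 2.2) prove that some Lipschitz functionals of a normal mean cannot be estimated with error below an unspecified constant times $\sqrt d$. We obtain the constant one with a bounded additive loss, prove that projection matches it, and realize the functional as an SVAR bound. Our tool is the soft-covering argument of Wyner (1975) and Han and Verdú (1993). Section 5 uses the moment-matching priors of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The contribution there is the reduction from sign restrictions to their problem.

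## 3. Model, Definitions, and Frequentist Results

### 3.1. Model

Consider the $n$-dimensional SVAR
$$Y_t=A_1Y_{t-1}+\dots+A_pY_{t-p}+B\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,I_n)\ \text{i.i.d.},$$
with fixed initial values. Put $A=(A_1,\dots,A_p)$, $\Sigma=BB'$ and $\mu=(\mathrm{vec}(A)',\mathrm{vech}(\Sigma)')'\in\mathbb R^d$. The impulse responses are $\lambda_{k,i,j}=e_i'C_k(A)Be_j$, where $C_k(A)$ is the $k$-th moving-average matrix.

Given restrictions on $B$, a response has identified set $\mathcal I(\mu)$, with infimum $\underline v(\mu)$ and supremum $\overline v(\mu)$. We use $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

Let $\hat\mu_T$ be the least squares estimator and $\hat\Omega_T$ the usual estimator of its asymptotic variance. The projection interval of radius $r$ is
$$CS_T(r)=\Big[\inf_{\mu\in W_T(r)}\underline v(\mu),\ \sup_{\mu\in W_T(r)}\overline v(\mu)\Big],\qquad W_T(r)=\{\mu:T(\hat\mu_T-\mu)'\hat\Omega_T^{-1}(\hat\mu_T-\mu)\le r^2\}.$$
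GMM use the word radius for $r^2$. Their baseline choice is $r_d=(\chi^2_{d,1-\alpha})^{1/2}=\sqrt d+O(1)$.

**Local Parameters:** Fix $\mu_0$ with $A_0$ stable and $\Sigma_0$ positive definite. Let $\Omega$ be the inverse information matrix, and set
$$\mu_T(h)=\mu_0+\Omega^{1/2}h/\sqrt T,\qquad X_T=\sqrt T\,\Omega^{-1/2}(\hat\mu_T-\mu_0).$$
Write $P_{T,h}$ for the law of the data under $\mu_T(h)$. We use the standard local asymptotic normality of the stable Gaussian VAR. Under $P_{T,0}$,
$$\log (dP_{T,h}/dP_{T,0})=h'X_T-\|h\|^2/2+o_p(1).$$
Under $P_{T,h}$, we have $X_T\Rightarrow\mathcal N(h,I_d)$ and $\hat\Omega_T\to\Omega$ in probability.

Since $\Omega$ is block diagonal, $h$ splits as $(h_A,h_\Sigma)$. If $\Sigma_0=I_n$ and $\Omega^{1/2}h$ is the perturbation $(G,S)$ of $(A,\Sigma)$, then
$$\|h\|^2=\mathrm{tr}(G\Gamma G')+\tfrac12\mathrm{tr}(S^2),\tag{3.1}$$
where $\Gamma$ is the stationary variance of the regressors. Throughout, $Z$ denotes a standard normal vector.

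### 3.2. Validity and overshoot

**Definition 3.1.** A sequence of confidence sets $CI_T$ is *locally valid* if, for every $h$,
$$\liminf_{T\to\infty}\ \inf_{\lambda\in\mathcal I(\mu_T(h))}P_{T,h}(\lambda\in CI_T)\ge1-\alpha .$$
Its *overshoot* under $P_{T,h}$ is $\Delta_T(CI_T)=\sqrt T\,\{\underline v(\mu_T(h))-\inf CI_T\}$.

Local validity is weaker than the uniform coverage that GMM prove for $CS_T(r_d)$. It does not require coverage of the whole identified set, and it allows the procedure to depend on $\mu_0$.

**Definition 3.2.** The lower bound has *local derivative* $\psi$ if $\psi$ is continuous and
$$\sqrt T\{\underline v(\mu_T(h))-\underline v(\mu_0)\}\to\psi(h)$$
uniformly on compact sets.

In our examples $\psi$ is piecewise linear. Its Lipschitz constant, divided by $\sqrt T$, is the largest delta-method standard error among the pieces. Tightness of $X_T$ and consistency of $\hat\Omega_T$ give
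$$\sqrt T\{\inf CS_T(r)-\underline v(\mu_0)\}=\min_{\|u\|\le r}\psi(X_T+u)+o_p(1).\tag{3.2}$$

**Linear Restrictions:** Let $b=Be_1$. A *linear restriction on the first shock* is a homogeneous linear inequality, with known coefficients, in the responses $C_k(A)b$ and the vector $\Sigma^{-1}b=(B')^{-1}e_1$. The latter holds the contemporaneous coefficients of the first structural equation. Table 1 of GMM allows such restrictions.

### 3.3. Main result on frequentist optimality

**Theorem 3.1 (Minimax Optimality of Projection).** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1-\alpha)$. There are $K$ and $p_0$, depending only on $(\alpha,\delta)$, with the following property. For $n=3$ and every $p\ge p_0$, so that $d=9p+6$, there are a reduced form $\mu_0$ and finitely many linear restrictions on the first shock, strictly feasible at $\mu_0$, such that the lower bound for $\lambda_{0,1,1}$ has a 1-Lipschitz local derivative and:*

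*a) For every locally valid $CI_T$ there is an $h$ with*
$$\limsup_{T\to\infty}P_{T,h}\big(\Delta_T(CI_T)\ge\sqrt d-K\big)\ge1-\alpha-\delta .$$

*b) For every $h\in\mathbb R^d$,*
$$\liminf_{T\to\infty}P_{T,h}\big(\Delta_T(CS_T(r_d))\le\sqrt d+K\sqrt{\log d}\big)\ge1-\delta .$$

*c) There is an $h$ with*
$$\limsup_{T\to\infty}P_{T,h}\big(\underline v(\mu_T(h))\in CS_T(\sqrt d-K)\big)\le\delta .$$

The proof rests on three lemmas, proved in the Appendix. The first shows that linear restrictions can produce any pattern of kinks.

**Lemma 3.1.** *Let $n=3$ and $p\ge1$. There is a $\mu_0$ with the following property. For any nonempty finite sets $U_1,\dots,U_J\subset\mathbb R^{9p}$, some finite list of linear restrictions on the first shock gives the lower bound for $\lambda_{0,1,1}$ the local derivative*
$$\psi(h)=\min_{j\le J}\ \max_{u\in U_j}u'h_A .$$
*The restrictions are strictly feasible at $\mu_0$, $\mathcal I(\mu_0)=[1/\sqrt2,1]$, and $\overline v(\mu)=\sqrt{\Sigma_{11}}$ near $\mu_0$.*

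The second provides the scattered points.

**Lemma 3.2.** *For $\eta\in(0,1)$ there is a $K_1$ such that the following holds for all large $D$. Put $R=\sqrt D-K_1$, and let $\pi$ be uniform on $[-D^2,D^2]^D$. There are $c_1,\dots,c_J\in\mathbb R^D$ such that:*

1. *The laws $J^{-1}\sum_j\mathcal N(c_j,I_D)$ and $\pi*\mathcal N(0,I_D)$ are within $\eta$ in total variation.*
2. *The set $\{y:\min_j\|y-c_j\|\le R\}$ has probability at most $\eta$ under both $\pi$ and $\pi*\mathcal N(0,I_D)$.*
3. *Every closed ball of radius $s\ge R$ contains at most $D^3(s/R)^D$ of the points.*

The third is a version of Le Cam's two-prior argument.

**Lemma 3.3.** *Suppose the lower bound has local derivative $\psi$. Let $\pi_0,\pi_1$ be laws on $\mathbb R^d$ such that, for some $a$ and $\kappa$,*
$$\pi_0(\psi<a)\ge1-\eta,\qquad \pi_1(\psi>a+\kappa)\ge1-\eta .$$
*Suppose their convolutions with $\mathcal N(0,I_d)$ are within $\eta$ in total variation. Then for every locally valid $CI_T$ there is an $h$ with $\limsup_TP_{T,h}(\Delta_T(CI_T)\ge\kappa)\ge1-\alpha-3\eta$.*

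**Proof of Theorem 3.1.** Apply Lemma 3.2 with $\eta=\delta/3$ and $D=9p-1=d-7$. Put $\epsilon=D^{-2}$. A finite net of the sphere gives a norm $|\cdot|$ on $\mathbb R^D$ that is a maximum of finitely many linear functions and satisfies
$$(1-2\epsilon)\|y\|\le|y|\le(1-\epsilon)\|y\|.$$
Let $M=\epsilon^{-1}\max\{R,\|c_1\|,\dots,\|c_J\|\}$. Write $h_A=(t,y)\in\mathbb R\times\mathbb R^D$ and define
$$\psi(t,y)=\min\Big\{\frac{Rt}M,\ \min_{j\le J}\Big|y-\frac tMc_j\Big|\Big\}.\tag{3.3}$$
This function is $\epsilon$-Lipschitz in $t$ and $(1-\epsilon)$-Lipschitz in $y$, hence 1-Lipschitz. Lemma 3.1 supplies restrictions with local derivative $\psi$.

*Part a).* Fix $t=M$ and $h_\Sigma=0$. Let $y$ be uniform on $\{c_j\}$ under $\pi_0$, and let it have law $\pi$ under $\pi_1$. Under $\pi_0$ we have $\psi=0$. Under $\pi_1$ we have $\psi\ge(1-2\epsilon)R>R-1$ with probability at least $1-\eta$. Apply Lemma 3.3 with $a=1$ and $\kappa=R-2$.

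*Part b).* By (3.2), the overshoot of projection is at most $r_d+\psi(h)-\psi(X_T)+o_p(1)$. Appendix A.5 derives from property 3 that, for all $(t,y)$ and all $x\ge2$,
$$P\big(\psi(t,y+Z)<\psi(t,y)-x\big)\le4D^3e^{-x^2/4}.\tag{3.4}$$
Take $x=2\sqrt{\log(8D^3/\delta)}$, so that the right side is $\delta/2$. The noise in $t$ changes $\psi$ by at most $\epsilon$ times the modulus of a standard normal. For large $D$, this is below one with probability at least $1-\delta/2$.

*Part c).* By properties 1 and 2, there is a $j$ such that $c_j+Z$ is farther than $R$ from all the points with probability at least $1-2\eta$. Take $h=(M,c_j,0)$, so that $\psi(h)=0$. For large $D$, we have $\psi(X_T)>R-2$ with limiting probability at least $1-3\eta$. On that event, (3.2) with $r\le R-3$ exceeds $1+o_p(1)$, so the interval misses the true bound. ∎

Armstrong and Kolesár (2018) rank one-sided intervals by a worst-case quantile of their excess length. For any quantile level in $(\alpha,1)$, parts a) and b) with small $\delta$ show that projection is minimax in these models up to a factor $1+O(\sqrt{\log d/d})$. Part c) shows that subtracting a constant from a radius of size $\sqrt d$ can destroy coverage.

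The theorem concerns the lower end point. Lemma 3.1 also allows $\psi$ to be multiplied by $\sqrt d$ while $\overline v$ stays unchanged. The overshoot of projection at the upper end is then $O_p(1)$ standard errors of the lower bound, and so is negligible.

## 4. The Calibrated Radius of a Robust Bayesian

Consider $H$ responses with Borel measurable bounds $\underline v_l,\overline v_l$. Let $RC_T(r)$ be the posterior probability of the values $\mu$ such that
$$\inf_{W_T(r)}\underline v_l\le\underline v_l(\mu)\quad\text{and}\quad\overline v_l(\mu)\le\sup_{W_T(r)}\overline v_l\qquad\text{for all }l\le H.$$
This is the robust credibility that GMM calibrate (see their Theorem 5.1). It is nondecreasing in $r$, and a *calibrated radius* solves $RC_T(r)=1-\alpha$.

**Assumption 4.1.** *Under $P_{T,0}$, the total variation distance between the posterior of $\sqrt T\,\Omega^{-1/2}(\mu-\mu_0)$ and $\mathcal N(X_T,I_d)$ tends to zero in probability.*

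This is the Bernstein–von Mises property, and by contiguity it extends to every $P_{T,h}$. The approximation $\mathcal N(\hat\mu_T,\hat\Omega_T/T)$ used by GMM satisfies it.

**Theorem 4.1 (A Universal Bound for the Calibrated Radius).** *Suppose Assumption 4.1 holds. For $\alpha,\delta\in(0,1)$ let*
$$\bar r=(\sqrt2-1)\sqrt d+5\sqrt{\log\frac{20H^2}{\alpha\delta}}.$$
*Then, for any identifying restrictions and every $h$,*
$$\liminf_{T\to\infty}P_{T,h}\big(RC_T(\bar r)>1-\alpha\big)\ge1-\delta .$$
*On this event every calibrated radius is below $\bar r$.*

**Proof.** Put $\beta=\alpha/(4H)$, $\gamma=\delta/(5H)$ and $\Lambda=\log(1/(\beta\gamma))$. By weak convergence, an enlarged probability space carries vectors $X\sim\mathcal N(0,I_d)$, one for each $T$, with $X_T-h-X=o_p(1)$. Let $Z$ be independent of $X$.

Fix $T$. Let $g$ be one of the $2H$ functions
$$x\mapsto\arctan\overline v_l(\mu_T(h+x)),\qquad x\mapsto-\arctan\underline v_l(\mu_T(h+x)).$$
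Define a posterior quantile and a nonrandom threshold by
$$q(x)=\inf\{t:P(g(x+Z)>t)\le\beta\},\qquad t_g=\inf\{t:P(q(X)>t)\le\gamma\}.$$
These definitions give
$$P(g(x+Z)>q(x))\le\beta\le P(g(x+Z)\ge q(x)),$$
$$P(q(X)>t_g)\le\gamma\le P(q(X)\ge t_g).$$
Hence $P(g(X+Z)\ge t_g)\ge\beta\gamma$. Since $X+Z$ has the law of $\sqrt2X$, the set $F_g=\{x:g(\sqrt2x)\ge t_g\}$ satisfies $P(X\in F_g)\ge e^{-\Lambda}$.

The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) states that, for Borel $F$ and $s>0$,
$$P(\mathrm{dist}(X,F)<s)\ge\Phi\big(\Phi^{-1}(P(X\in F))+s\big).$$
Because $\Phi(-\sqrt{2\Lambda})\le e^{-\Lambda}$, we obtain $\mathrm{dist}(X,F_g)<2\sqrt{2\Lambda}$ with probability at least $1-\gamma$.

Thus, with probability at least $1-(4H+1)\gamma\ge1-\delta$, the following hold for all $2H$ functions:
$$q(X)\le t_g,\qquad\mathrm{dist}(X,F_g)<2\sqrt{2\Lambda},\qquad\|X\|\le\sqrt d+\sqrt{2\Lambda}.$$
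On this event, choose $x_g\in F_g$ within $2\sqrt{2\Lambda}$ of $X$. Then $g(\sqrt2x_g)\ge t_g$, and
$$\|\sqrt2x_g-X\|\le\sqrt2\|x_g-X\|+(\sqrt2-1)\|X\|\le(\sqrt2-1)\sqrt d+(6-\sqrt2)\sqrt\Lambda .$$
The right side is below $\bar r$ by a margin that does not depend on $T$. So, outside an event of vanishing probability, every $\mu_T(h+\sqrt2x_g)$ lies in $W_T(\bar r)$.

It follows that $RC_T(\bar r)$ is at least the posterior probability that $g\le t_g$ for all $g$. By Assumption 4.1 and $q(X)\le t_g$, this probability is at least $1-2H\beta-o_p(1)=1-\alpha/2-o_p(1)$. ∎

**Theorem 4.2 (Sharpness of $\sqrt2-1$).** *For $\delta\in(0,1)$ there is a $K$ with the following property. For $n=3$ and every $p$, there are a $\mu_0$ and finitely many linear restrictions on the first shock such that, for the single response $\lambda_{0,1,1}$ and under Assumption 4.1,*
$$\liminf_{T\to\infty}P_{T,0}\big(RC_T(r)<\delta\big)\ge1-\delta\qquad\text{whenever }0\le r\le(\sqrt2-1)\sqrt d-K.$$

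**Proof.** Take a polyhedral norm on $\mathbb R^{9p}$ with $(1-1/d)\|\cdot\|\le|\cdot|\le\|\cdot\|$. The function $\psi(h)=-|h_A|$ is a minimum of linear functions, so Lemma 3.1 realizes it.

Let $\tilde h$ be a posterior draw of the local parameter. By Assumption 4.1, $(X_T,\tilde h)\Rightarrow(X,X+Z)$, with $X$ and $Z$ independent standard normals. By (3.2), projection covers the lower bound of the draw only if $|\tilde h_A|\le\|X_{T,A}\|+r+o_p(1)$. Therefore
$$\limsup_T\,\mathbb E[RC_T(r)]\le P\big((1-1/d)\|X_A+Z_A\|\le\|X_A\|+r\big).$$
The two norms differ from $\sqrt{2d}$ and $\sqrt d$ by amounts that are tight uniformly in $p$. A large $K$ thus makes the right side at most $\delta^2$, and Markov's inequality finishes the proof. ∎

When $\log H=o(d)$, calibration therefore retains at most a fraction $3-2\sqrt2+o(1)\approx0.17$ of the squared radius, with high probability. The second term of $\bar r$ makes the bound informative only when $d$ is several hundred or more.

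In the model of Theorem 3.1, $\bar r<\sqrt d-K$ for large $p$. By part c), calibrated projection then has asymptotic coverage at most $2\delta$ at some $h$. By part a), restoring coverage by any method costs almost the full worst-case overshoot of baseline projection.

## 5. An Example with Ordinary Sign Restrictions

Take a VAR(1) with $n=2m$ variables, so that $d=6m^2+m$. The parameter of interest is $\lambda_{1,m+1,1}$. Impose the following $2m^2$ sign restrictions on the first $m$ shocks:
$$\begin{aligned}
\lambda_{0,i,j}&\ge0&&\text{for }j\le m,\ i\ge j,\\
\lambda_{1,i,j}&\ge0&&\text{for }2\le j<i\le m,\\
\lambda_{1,m+j,j}&\le0&&\text{for }2\le j\le m.
\end{aligned}\tag{5.1}$$

Let $w_i=m^{-1/2}$ for $i\le m$ and $w_i=1/(2m)$ for $i>m$. Set $\Sigma_0=I_n$ and define the rows of $A_0$ by
$$e_j'A_0=\tfrac12e_j',\qquad e_{m+j}'A_0=\mathbf 1\{j\ge2\}\,e_1'+\sum_{i>j}w_ie_i',\qquad j=1,\dots,m.$$
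This matrix is block triangular and has spectral radius $1/2$.

**Theorem 5.1 (Overshoot under Sign Restrictions).** *In this model the lower bound has a $\sqrt5$-Lipschitz local derivative. There is an absolute constant $c>0$ such that, for $\alpha\in(0,1)$, $\delta\in(0,1-\alpha)$ and all large $m$:*

*a) For every locally valid $CI_T$ there is an $h$ with*
$$\limsup_TP_{T,h}\big(\Delta_T(CI_T)\ge c\sqrt{d/\log d}\big)\ge1-\alpha-\delta.$$

*b) For every $h$, $\ \liminf_TP_{T,h}\big(\Delta_T(CS_T(r_d))\le5\sqrt d\big)\ge1-\delta$.*

**Proof.** See Appendix A.6. ∎

Restricting a response at two horizons creates one kink, because either restriction may be the tighter one. The model has about $m^2/2$ such kinks. Orthogonality of the shocks transmits all of them to a single response to the first shock.

## 6. Conclusion

We studied how far projection inference can be improved in stable Gaussian SVARs with many parameters. With arbitrary linear restrictions, the worst cases are now known to first order. A frequentist may need the entire radius $\sqrt d$, and no other valid lower confidence bound then does better. A robust Bayesian whose posterior is asymptotically normal needs at most $(\sqrt2-1)\sqrt d$ for a fixed number of responses, and may need that much.

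For ordinary sign restrictions, we proved optimality of projection only up to a factor of order $\sqrt{\log d}$, in one family of models. We do not know whether such restrictions can attain the sharp constants.

## Appendix

### A.1. Linearizing the lower bound

We need a standard kind of perturbation result (compare Bonnans and Shapiro, 2000). Suppose the response and finitely many smooth inequality restrictions involve only the first $m$ columns $\mathsf B$ of $B$. These range over the compact manifold $\mathsf B'\Sigma^{-1}\mathsf B=I_m$.

Suppose that at $\mu_0$ the response has finitely many minimizers. Near the $j$-th one, choose coordinates $x$ for the manifold that depend smoothly on $\mu$ and vanish at that minimizer. Put $u=\mu-\mu_0$. Let $a_j'x+b_j'u$ be the linear term of the response, and $M_jx+N_ju\ge0$ the linearized binding restrictions.

**Lemma A.1.** *Assume for each $j$ that (i) $M_j\xi_j>0$ for some $\xi_j$, and (ii) $M_jx\ge0$ and $a_j'x\le0$ imply $x=0$. Then*
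$$\underline v(\mu_0+u)=\underline v(\mu_0)+\min_j\ \min_x\{a_j'x+b_j'u:M_jx+N_ju\ge0\}+O(\|u\|^2).$$

**Proof.** By (ii) and compactness of the sphere, there is a $c>0$ with
$$\max\{a_j'x,\ \max_l(-M_jx)_l\}\ge c\|x\|\quad\text{for all }x.\tag{A.1}$$
By (i), each linear program has a feasible point of size $O(\|u\|)$. By (A.1), it then has a solution of that size. Adding a large multiple of $\|u\|^2\xi_j$ to this solution makes it satisfy the exact restrictions for small $u$. This proves "$\le$".

Conversely, take exact minimizers as $u\to0$. Their limit points are feasible at $\mu_0$, and they are optimal by the inequality just proved. So each minimizer eventually lies in one of the charts, with $x\to0$. Feasibility and the same inequality make the left side of (A.1) $O(\|u\|+\|x\|^2)$. Hence $x=O(\|u\|)$. Adding a large multiple of $\|u\|^2\xi_j$ makes $x$ feasible for the linear program, which proves "$\ge$". ∎

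### A.2. Proof of Lemma 3.1

*The reduced form.* Let $\Sigma_0=I_3$ and $A_0=(0,\dots,0,F)$, where $Fe_1=e_2$, $Fe_2=e_3$ and $Fe_3=0$. This VAR is stable because $F$ is nilpotent. In this proof, $G=A-A_0$ and $S=\Sigma-I_3$.

Since $\Omega$ is block diagonal, it suffices to obtain the first-order term $\min_j\max_{U\in\mathcal U_j}\mathrm{tr}(U'G)$ for given finite sets $\mathcal U_j$ of $3\times3p$ matrices. By repeating sets, we may assume $J\ge3$.

*Recovering $G$ from the responses.* Let $y_k=C_k(A)b$, with $y_k=0$ for $k<0$, and let $s_k=(y_{k-1}',\dots,y_{k-p}')'$. For $k\ge1$ we have $y_k=As_k$, so
$$y_k-A_0s_k=Gs_k.$$
At $A_0$, for $i\in\{0,1,2\}$ and $1\le l\le p$, the vector $s_{ip+l}$ has $F^ib$ in block $l$ and zeros elsewhere. Thus $s_1,\dots,s_{3p}$ form a basis of $\mathbb R^{3p}$ whenever $b_1\ne0$.

Let $z_j\in\mathbb R^2$ be the unit vector at angle $2\pi j/J$, and put $\zeta_j=(1,z_j')'$. For $U\in\mathcal U_j$, choose $w_1,\dots,w_{3p}\in\mathbb R^3$ with $\sum_kw_ks_k'=2^{3/2}U$ at $(A,b)=(A_0,\zeta_j)$. Define
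$$L_{j,U}(b,\mu)=\sum_{k=1}^{3p}w_k'(y_k-A_0s_k)-\tfrac12\zeta_j'(b-\Sigma^{-1}b).$$
Then $L_{j,U}(\cdot,\mu_0)\equiv0$. To first order, $L_{j,U}(\zeta_j,\mu)$ equals
$$\ell_{j,U}=2^{3/2}\,\mathrm{tr}(U'G)-\tfrac12\zeta_j'S\zeta_j.$$

*The restrictions.* Put $\vartheta=3\pi/(4J)$, and let $n_{j\pm}$ be the unit vectors at angles $2\pi j/J\pm\vartheta$. For all $j$, both signs and all $U\in\mathcal U_j$, impose
$$n_{j\pm}'(b_2,b_3)'\le\cos\vartheta\,\{b_1-L_{j,U}(b,\mu)\}.$$
At $\mu_0$ these hold strictly for $b=e_1$. So the unrestricted maximizer $\Sigma e_1/\sqrt{\Sigma_{11}}$ of $b_1$ is feasible near $\mu_0$, which gives the formula for $\overline v$.

*The minimizers at $\mu_0$.* The vectors $n_{j\pm}$ span $\mathbb R^2$ and sum to zero, so every feasible $b$ has $b_1>0$. Write $b=b_1\zeta$ with $\zeta=(1,z')'$. Then $b_1=(\zeta'\Sigma^{-1}\zeta)^{-1/2}$, and at $\mu_0$ the restrictions define the polygon $n_{j\pm}'z\le\cos\vartheta$.

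Every direction other than a $z_j$ is at an angle less than $\vartheta$ from some normal, because $\pi/J<2\vartheta$. So feasible points in such directions have $\|z\|<1$. At $z_j$, the restrictions with normals $n_{j\pm}$ bind. The others are slack, because $2\pi/J-\vartheta>\vartheta$. Hence $\mathcal I(\mu_0)=[1/\sqrt2,1]$, and the minimizers are exactly $z_1,\dots,z_J$.

*The linear programs.* With $z=z_j+x$, the $j$-th program minimizes
$$2^{-3/2}\big(-z_j'x+\tfrac12\zeta_j'S\zeta_j\big)\quad\text{subject to}\quad n_{j\pm}'x\le-\cos\vartheta\,\max_U\ell_{j,U}.$$
Note that $n_{j+}+n_{j-}=2\cos\vartheta\,z_j$. Condition (i) of Lemma A.1 holds with $\xi_j=-z_j$. For (ii), $n_{j\pm}'x\le0$ and $z_j'x\ge0$ force $n_{j\pm}'x=0$, and so $x=0$.

Adding the two constraints gives $-z_j'x\ge\max_U\ell_{j,U}$, and a multiple of $z_j$ attains equality. The terms in $S$ cancel, and the value is $\max_{U\in\mathcal U_j}\mathrm{tr}(U'G)$. Lemma A.1 completes the proof. ∎

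### A.3. Proof of Lemma 3.2

Choose $K_0$ so that $P(|\,\|Z\|-\sqrt D\,|>K_0)\le\eta/4$ for all $D$, and put $K_1=K_0+1$. Let $V=(2D^2)^D$, and let $\omega$ be the volume of a ball of radius $R$. Draw $J=\lfloor\eta V/\omega\rfloor$ points independently from $\pi$. For large $D$, we have $\eta V/(2\omega)\le J\le V$.

*Property 2* always holds. The set has volume at most $\eta V$, and both laws have density at most $1/V$.

*Property 1.* Split the normal density as $\phi=\phi_1+\phi_2$, where $\phi_1$ is its restriction to the shell $|\,\|z\|-\sqrt D\,|\le K_0$. The part $\phi_2$ contributes at most $\eta/4$ to the total variation distance.

The ball of radius $R$ has Gaussian measure at most one, so $\omega(2\pi)^{-D/2}e^{-R^2/2}\le1$. The shell starts at radius $R+1$. Hence $\max\phi_1\le e^{-R}/\omega$.

Put $f_1=\pi*\phi_1$. At each $x$, the average $J^{-1}\sum_j\phi_1(x-c_j)$ has mean $f_1(x)$ and variance at most $f_1(x)\max\phi_1/J$. The support of $f_1$ has volume at most $(2D^2+4\sqrt D)^D\le2V$. By Cauchy–Schwarz, the expected contribution of $\phi_1$ is at most
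$$\frac12\int\sqrt{\frac{f_1\max\phi_1}{J}}\le\frac12\sqrt{\frac{2V\max\phi_1}{J}}\le\sqrt{e^{-R}/\eta}.$$
For large $D$, the expected distance is thus at most $\eta/2$. So property 1 holds with probability at least $1/2$.

*Property 3.* Fix a nonempty set $I$ of at most $D+1$ indices, and condition on the corresponding points. Let their smallest enclosing ball have radius $s_I$, and put $\nu_I=\max(1,s_I/R)^D$. The number of other points in this ball is binomial with mean at most $\nu_I$. By Chernoff's bound, it reaches $D^3\nu_I/2$ with probability at most
$$(2e/D^3)^{D^3\nu_I/2}\le e^{-D^3/2}.$$
There are at most $J^{D+1}=e^{O(D^2\log D)}$ sets $I$. So, with probability tending to one, each of these balls contains at most $D^3\nu_I$ points in total.

Now take the points inside an arbitrary ball of radius $s\ge R$. Their smallest enclosing ball has radius at most $s$. By Carathéodory's theorem, it is also the smallest enclosing ball of at most $D+1$ of them. This gives property 3, and the three properties hold together with positive probability. ∎

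### A.4. Proof of Lemma 3.3

Let $E_T=\{\inf CI_T\le\underline v(\mu_0)+a/\sqrt T\}$. Along a subsequence, $(\mathbf 1_{E_T},X_T)$ converges in law under $P_{T,0}$ to some $(\iota,X)$. Put $\varphi(x)=\mathbb E[\iota\mid X=x]\in[0,1]$. By Le Cam's third lemma, along this subsequence,
$$P_{T,h}(E_T)\to\beta(h):=\mathbb E\varphi(h+Z)\quad\text{for every }h.$$

If $\psi(h)<a$, the identified set eventually contains a point below $\underline v(\mu_0)+a/\sqrt T$. Validity then gives $\beta(h)\ge1-\alpha$. The three hypotheses yield, in turn,
$$\int\beta\,d\pi_0\ge1-\alpha-\eta,\qquad\int\beta\,d\pi_1\ge1-\alpha-2\eta,\qquad\int_{\psi>a+\kappa}\beta\,d\pi_1\ge1-\alpha-3\eta.$$
We may assume the last number is positive. Then some $h$ has $\psi(h)>a+\kappa$ and $\beta(h)\ge1-\alpha-3\eta$. For this $h$ and large $T$, the event $E_T$ implies $\Delta_T(CI_T)\ge\kappa$. ∎

### A.5. Proof of inequality (3.4)

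If $t\le0$, the function (3.3) does not depend on $y$. So let $t>0$, and put
$$\rho=Rt/M,\qquad v_j=tc_j/M-y,\qquad w=\psi(t,y)=\min\{\rho,\min_j|v_j|\}.$$
The event in (3.4) is the union of the events $E_j=\{|v_j-Z|<w-x\}$. By convexity, $|v_j-Z|\ge|v_j|-u_j'Z$ for some $u_j$ with $\|u_j\|\le1$. Therefore
$$P(E_j)\le\exp\{-(x+|v_j|-w)^2/2\}.\tag{A.2}$$
By property 3, for $s\ge\rho$ at most $D^3(s/\rho)^D$ indices have $\|v_j\|\le s$. Also, $(1-2\epsilon)^{-D}\le2$ for large $D$.

*Case 1: $\rho\ge2D/x$.* Assign to $j$ the smallest integer $k\ge1$ with $|v_j|\le\rho+k$. Then $|v_j|-w\ge k-1$. At most $2D^3(1+k/\rho)^D\le2D^3e^{kx/2}$ indices receive the value $k$. By (A.2) and $x\ge2$,
$$\sum_jP(E_j)\le2D^3\sum_{k\ge1}e^{kx/2-x^2/2-(k-1)x}=\frac{2D^3e^{x/2-x^2/2}}{1-e^{-x/2}}\le4D^3e^{-x^2/4}.$$

*Case 2: $\rho<2D/x$.* Order the indices by increasing $\|v_j\|$. By (A.2), the first $D^3$ contribute at most $D^3e^{-x^2/2}$. For $j>D^3$, property 3 gives $\|v_j\|\ge\rho(j/D^3)^{1/D}$.

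Put $\sigma=\max(\rho-x,0)/(1-2\epsilon)$ and $f(\|v\|)=P(\|v-Z\|\le\sigma)$. Then $P(E_j)\le f(\|v_j\|)$, and $f$ is nonincreasing. By Fubini's theorem, $\int_{\mathbb R^D}f(\|v\|)\,dv$ is the volume of a ball of radius $\sigma$. Polar coordinates now give
$$\sum_{j>D^3}P(E_j)\le\int_0^\infty f\big(\rho(s/D^3)^{1/D}\big)\,ds=D^3(\sigma/\rho)^D\le2D^3e^{-xD/\rho}\le2D^3e^{-x^2/2}.$$
The total is at most $3D^3e^{-x^2/2}$. ∎

### A.6. Proof of Theorem 5.1

*The minimizer.* At $\mu_0$ the response is $\sum_{i>1}w_iB_{i1}\ge0$. It vanishes only if $Be_1=e_1$, and then $B_{1j}=0$ for $j\ge2$. The last line of (5.1) reads $B_{1j}+\sum_{i>j}w_iB_{ij}\le0$. With the first line, it forces $B_{ij}=0$ for $i>j$ and $j\le m$. Orthonormality and $B_{jj}\ge0$ then give $Be_j=e_j$ for $j\le m$. These columns are feasible, so they form the unique minimizer.

*The local derivative.* Use the coordinates $x_{ij}=B_{ij}$ for $i>j$, $j\le m$. The equation $\mathsf B'\Sigma^{-1}\mathsf B=I_m$ determines the other entries locally. For a perturbation $(G,S)$, it gives $B_{1j}=S_{j1}-x_{j1}$ to first order. The linear program therefore minimizes $G_{m+1,1}+\sum_{i>1}w_ix_{i1}$ subject to $x\ge0$ and
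$$x_{ij}\ge-2G_{ij}\quad(2\le j<i\le m),$$
$$x_{j1}\ge S_{j1}+G_{m+j,j}+\sum_{i>j}w_ix_{ij}\quad(2\le j\le m).$$

For condition (i) of Lemma A.1, take $x_{ij}=1$ for $j\ge2$ and all $x_{i1}$ large. For (ii), a nonpositive objective at $G=S=0$ forces every $x_{i1}=0$, and then $x=0$. Taking each variable as small as possible gives
$$\psi=G_{m+1,1}+\frac1{\sqrt m}\sum_{j=2}^m\Big[S_{j1}+G_{m+j,j}+\frac2{\sqrt m}\sum_{j<i\le m}G_{ij}^-\Big]^+,$$
where $s^\pm=\max(\pm s,0)$.

The squared partial derivatives of $\psi$ sum to at most $1+2+2=5$. Since $\Gamma=A_0\Gamma A_0'+I_n\succeq I_n$, (3.1) shows that $\psi$ is $\sqrt5$-Lipschitz in $h$. By (3.2), the overshoot of projection is at most $\sqrt5\,(r_d+\|X_T-h\|)+o_p(1)$. Part b) follows because $2\sqrt5<5$.

*Part a).* Perturb only the $N=(m-1)(m-2)/2$ entries $G_{ij}$ with $2\le j<i\le m$. At $\mu_0$, the first $m$ variables are independent autoregressions with variance $4/3$. By (3.1), the numbers $\theta_{ij}=\sqrt{4/3}\,G_{ij}$ are orthonormal coordinates on this subspace of local parameters. On it,
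$$\psi=\frac{\sqrt3}m\sum\theta_{ij}^-.$$

We use Lemma 1 of Cai and Low (2011). For each even $L$, there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $L$ moments and
$$\int|t|\,d(\nu_1-\nu_0)=2\delta_L.$$
Here $\delta_L$ is the error of the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $L$, and $L\delta_L\to0.280\ldots$ By symmetry, $\int t^-d(\nu_1-\nu_0)\ge1/(4L)$ for large $L$.

Let $L$ be the smallest even integer with $L\ge2\log_2N$, and put $\sigma^2=L/(4e)$. Under $\pi_k$, $k\in\{0,1\}$, draw the $\theta_{ij}/\sigma$ independently from $\nu_k$. Let $f_k$ be the density of one coordinate plus standard normal noise, and $\phi$ the standard normal density. Expanding in Hermite polynomials and using $l!\ge(l/e)^l$,
$$\Big(\int|f_1-f_0|\Big)^2\le\int\frac{(f_1-f_0)^2}\phi\le4\sum_{l>L}\frac{\sigma^{2l}}{l!}\le4\sum_{l>L}4^{-l}\le 4\cdot4^{-L}.$$
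The two mixtures on $\mathbb R^d$ are therefore within $N2^{-L}\le1/N$ in total variation.

The mean of $\psi$ under $\pi_1$ exceeds its mean under $\pi_0$ by at least
$$3\kappa:=\frac{\sqrt3N\sigma}{4mL}\asymp\frac m{\sqrt{\log m}}\asymp\sqrt{\frac d{\log d}}.$$
Under either prior, the standard deviation of $\psi$ is at most $\sigma\sqrt{3N}/m=O(\sqrt{\log m})$. By Chebyshev's inequality, Lemma 3.3 applies for large $m$, with $a=\int\psi\,d\pi_0+\kappa$ and $\eta=\delta/3$. ∎
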